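# Broadcast control of nonlinear opinion dynamics: writing decisions and exact task allocation with one scalar bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what a single time-varying bias, common to all agents, can control in two-option nonlinear opinion dynamics (NOD) with tanh saturation on an undirected graph. Call a stable equilibrium *writable* if, for every bounded set of initial states, one finite binary bias signal sends the whole set into its basin. Apart from a discrete set of coupling ratios, we prove that a stable equilibrium is writable exactly when it is constant on the cells of the coarsest equitable partition of the graph. This holds between the first two bifurcations of the neutral state, and also above an explicit attention threshold. In these regimes every stable equilibrium is therefore writable on almost every graph. We then give a relay feedback that places exactly $k$ of $N$ agents on a task in finite time, from almost every initial state. It assumes that one network-wide sum is available instantaneously, and it requires only a degree bound on the graph. It applies when self-reinforcement exceeds total neighbor influence and attention exceeds a threshold linear in $N$, or under a weak-coupling condition that does not involve $N$.

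## I. INTRODUCTION

We ask how much of a collective decision can be dictated through one number that is sent to every agent. Paine, Bizyaeva and Benjamin [1] proposed to divide a robot team between two tasks by adapting the common bias in NOD [2]. Their analysis treats a slowly varying bias in a linearized model projected onto a sphere, under conditions on an eigenvector of the graph. They conjecture a nonlinear counterpart, and they point out that NOD lacks a controllability theory.

Two questions follow. The first is whether a common bias can choose *which* agents take each task, even though the agents are identical. The second is whether it can fix *how many* take each task without knowledge of the graph. We answer both for the nonlinear model, in explicit parameter regimes, by allowing the bias to vary quickly. The slow-bias conjecture of [1] is not used.

Other NOD allocation schemes change the signs of network edges [3], or adjust task prices from a smoothed load and are evaluated by simulation [4]. Equitable partitions are a known obstruction to linear network controllability [5], and symmetry is a known obstruction in nonlinear networks [6]. Those results give necessary conditions. Sontag and Sussmann [7] proved complete controllability of recurrent networks without damping when the input gains are nonzero and distinct up to sign. NOD is damped, and its effective gains always repeat, because every graph has two vertices of equal degree. Switching between Hopfield memories has been demonstrated numerically [8]. A single dynamic drive can also address mechanical bits, provided the bits are designed to respond differently [9], [10]. Our agents differ only in their positions in the graph.

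We make three contributions.

First, we determine the writable equilibria (Theorem 1). The result excludes finitely many coupling ratios for each graph. It covers the attention window studied in [1] and the multistable regime of high attention. The key step shows that, at high attention, trajectories starting arbitrarily near the neutral state reach every stable decision that the graph permits. When each agent stays bistable regardless of its neighbors, all $2^N$ assignments are writable if and only if the graph has no nontrivial equitable partition (Corollary 2).

Second, we prove exact allocation by relay feedback from almost every initial state (Theorem 2). No spectral or asymmetry assumption is needed. The theorem requires sufficiently strong self-reinforcement and instantaneous access to a smoothed count of the agents on a task.

Third, we show that some such self-reinforcement condition is necessary, and we apply the feedback to a division of labor game with unknown payoffs.

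Section II collects notation and tools, and Section III states the models. The main results are in Section IV. Section V gives examples and the application, and Section VI concludes.

## II. MATHEMATICAL NOTATION AND PRELIMINARIES

Let $G$ be a simple undirected graph on $N\ge2$ agents, with adjacency matrix $A$ and degrees at most $\Delta$. The all-ones vector is $\mathbf 1$, and $S=\tanh$ acts entrywise. An *assignment* is a vector $\sigma\in\{\pm1\}^N$, and its *allocation* is its number of positive entries. Inputs are measurable and locally bounded.

### A. Equitable Partitions

A partition of the agents is *equitable* if the space of vectors constant on its cells is invariant under $A$. Every equitable partition refines a unique coarsest one, which color refinement computes in polynomial time. We write $V$ for the space of vectors constant on the cells of the coarsest one.

We call $G$ *discrete* if $V=\mathbb R^N$. The fraction of labeled graphs that are discrete tends to one as $N\to\infty$ [11].

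### B. Geometric Control

**Proposition 1.** Let $f$ be an analytic vector field on a finite-dimensional vector space, and let $g$ be a constant field. Let $\mathcal L(x)$ be the Lie algebra they generate, evaluated at $x$.

1. (Nagano [12].) Through each point passes a connected immersed analytic manifold $M$ with $T_xM=\mathcal L(x)$ for all $x\in M$.
2. (Brunovský [13]; see also [14].) Suppose $f$ is odd and $\mathcal L(0)$ is the whole space. Then for every $\tau>0$, the states of $\dot x=f(x)+bg$ reachable from $0$ in time $\tau$ contain a neighborhood of $0$.

## III. BACKGROUND: OPINION AND GAME MODELS

### A. Opinion Dynamics

The model of [1], [2] is
$$\dot x=-dx+uS\big((\alpha I+\gamma A)x\big)+b\mathbf 1 .$$
Here $d>0$ is the damping, $u>0$ the attention, and $\gamma<0$ the coupling. We take $\alpha>0$ and $S=\tanh$, as in the simulations of [1]. The sign of $x_i$ determines the task of agent $i$.

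Using $\alpha x$, $u\alpha t$ and $b/u$ as new state, time and input gives
$$\dot x=f(x)+b\mathbf 1,\qquad f(x)=-\epsilon x+S(Wx),\tag{1}$$
where
$$\epsilon=\frac{d}{u\alpha},\qquad \eta=\frac{|\gamma|}{\alpha},\qquad W=I-\eta A .$$
Put $\delta=\eta\Delta$ and $r=W\mathbf 1$, so that $r_i=1-\eta\deg(i)$. Agent $i$ can compute the $i$th entry of $z=Wx$ locally. This vector satisfies
$$\dot z=F(z)+br,\qquad F(z)=-\epsilon z+WS(z).\tag{2}$$
We write $D=\operatorname{diag}(S'(z_i))$ and $h(s)=S(s)-\epsilon s$. Note that $|F_i(z)-h(z_i)|\le\delta$.

A trajectory with $b=0$ is called *free*. Equilibria always refer to the free system, and stable means Lyapunov stable. The space $V$ contains $\mathbf 1$ and is preserved by $W$ and $S$. Hence $V$ is invariant under every input.

### B. Division of Labor Game

As in [1], allocation $k$ earns the average reward $y^T\Pi y$. Here $y=(k/N,\,1-k/N)^T$, and $\Pi=(\pi_{ij})$ is an unknown symmetric payoff matrix.

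## IV. MAIN RESULTS: CONTROL BY A BROADCAST BIAS

### A. Control Goals

A *codeword* is an input that takes a value $+B$ or $-B$ on each of finitely many equal time slots and is zero afterwards.

**Definition 1.** An equilibrium $x^*$ is *writable* if, for every bounded set $K$, there is a codeword under which every trajectory starting in $K$ converges to $x^*$. An assignment $\sigma$ is *writable* if the same holds with the conclusion that $\sigma_ix_i(t)>0$ for all $i$ and all large $t$.

Writing uses knowledge of the graph but no measurement of the state. Our first goal is to decide what is writable. Our second goal, exact allocation, uses a measurement but no knowledge of the graph beyond $\Delta$.

### B. Steering Through the Neutral State

**Assumption 1.** $r_i+r_j\neq0$ for all $i,j$, including $i=j$.

This excludes finitely many values of $\eta$ for each graph. It holds whenever $2/\eta\notin\mathbb Z$ or $\delta<1$.

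**Lemma 1 (Local control).** Under Assumption 1, for every $\tau>0$ there is a neighborhood of $0$ in $V$ whose points can all be reached from $0$, and steered to $0$, in time $\tau$.

*Proof.* Restrict (1) to $V$. By Proposition 1, applied to the system and to its time reversal, it suffices to show that $\mathcal L(0)=V$.

1. Let $M\subset V$ be the Nagano manifold through $0$. Write $i\sim j$ if $z_i\equiv z_j$ on $M$, and let $P$ be the space of vectors constant on the classes of $\sim$. Differentiating along $M$ gives $W\mathcal L(x)\subset P$ for $x\in M$. In particular $r\in P$.

2. Since $M$ is connected and analytic, there is a point $x\in M$ at which $z_i\ne z_j$ whenever $i\not\sim j$. Let $c\in\mathbb R^N$ be orthogonal to $\mathcal L(x)$. The derivatives of $\beta\mapsto f(x+\beta\mathbf 1)$ at $0$ are iterated brackets of $\mathbf 1$ with $f$. So $c^Tf(x+\beta\mathbf 1)\equiv0$ by analyticity. As $c^T\mathbf 1=0$, summing by classes $C$ gives
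$$\sum_{C}\Big(\sum_{i\in C}c_i\Big)S(z_C+\beta r_C)=\epsilon\, c^Tx\quad\text{for all }\beta .$$

3. We use the linear independence of tanh units (compare [15]). Suppose some class has a nonzero coefficient, and choose such a class $C$ with $|r_C|$ largest. Its term has a pole at $\beta=(\mathrm i\pi/2-z_C)/r_C$. Another such class $C'$ shares this pole only if $(z_{C'},r_{C'})=\pm(z_C,r_C)$. The plus sign is excluded by the choice of $x$, and the minus sign by Assumption 1. The pole cannot cancel, so all coefficients vanish.

4. Thus $P\subset\mathcal L(x)$, and step 1 gives $WP\subset P$. The classes therefore form an equitable partition, so $V\subset P\subset\mathcal L(x)\subset V$. Hence $\dim M=\dim V$ and $\mathcal L(0)=V$. ∎

**Lemma 2 (Reset).** Under Assumption 1, for every bounded set $K$ and every neighborhood $U$ of $0$ in $\mathbb R^N$, one input steers all of $K$ into $U$.

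*Proof.* Let $\beta$ be continuous and piecewise linear with $\beta(0)=\beta(T)=0$, and put $b=\dot\beta+\epsilon\beta$. Then $\tilde x=x-\beta\mathbf 1$ satisfies
$$\dot{\tilde x}=-\epsilon\tilde x+S(W\tilde x+\beta r).$$
So $\|\tilde x\|_\infty\le\max(\|x(0)\|_\infty,1/\epsilon)$ for every choice of $\beta$, and
$$x(T)=e^{-\epsilon T}x(0)+\int_0^Te^{-\epsilon(T-t)}S(W\tilde x+\beta r)\,dt .$$

Fix $T$ so large that the first term is small on $K$. Split $[0,T]$ into two intervals that carry equal mass of $e^{\epsilon t}dt$. Let $\beta=n$ on the first and $\beta=-n$ on the second, except on ramps of total length $1/n$.

All $r_i$ are nonzero. Hence, as $n\to\infty$, the saturation tends to $\operatorname{sgn}r$ on the first interval and to $-\operatorname{sgn}r$ on the second, uniformly over $K$. The integral therefore tends to zero uniformly over $K$. ∎

These lemmas give a controllability test that is valid at every attention level.

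**Corollary 1.** Under Assumption 1, for any $\epsilon>0$, the following are equivalent.

1. $G$ is discrete.
2. Every state can be steered exactly to every state in some neighborhood of $0$ in $\mathbb R^N$.
3. From every state, every assignment can be held for a fraction of time tending to one.

*Proof.* Trajectories from $0$ remain in $V$, so each of 2) and 3) implies 1). Lemmas 1 and 2 show that 1) implies 2).

To obtain 3) from 1), first steer to $0$. Fix $t_0>0$ such that $e^{t(W-\epsilon I)}\sigma$ has sign pattern $\sigma$ on $[0,t_0]$. Given $\tau>0$, take $c>0$ small. Up to time $t_0$, the free trajectory from $c\sigma$ keeps this pattern and stays in the neighborhood of Lemma 1. This yields a loop at $0$ of duration $t_0+2\tau$ that holds $\sigma$ for time $t_0$. Concatenate such loops with $\tau\to0$. ∎

The opinions produced in 3) are small and need constant intervention. To obtain lasting decisions we must reach basins of attraction.

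Call an open set $\mathcal O\subset\mathbb R^N$ *downstream* if every neighborhood of $0$ in $V$ contains a point whose forward free trajectory meets $\mathcal O$.

**Lemma 3 (Codewords).** Under Assumption 1, if $\mathcal O$ is downstream and $K$ is bounded, then one codeword steers all of $K$ into $\mathcal O$.

*Proof.* By Lemma 1, some input steers $0$ into $\mathcal O$. By continuity it does the same for a neighborhood of $0$ in $\mathbb R^N$. Precede it by the input of Lemma 2. We obtain an input $b$ on some interval $[0,T]$ that maps the closure of $K$ to a compact subset of $\mathcal O$.

Take $B>\|b\|_\infty$ and divide $[0,T]$ into $n$ slots. On each slot choose $\tilde b=\pm B$, with sign opposite to the error $\int_0^t(\tilde b-b)$ accumulated so far. This error never exceeds $2BT/n$ in size. Since $f$ is globally Lipschitz, Gronwall's inequality shows that the endpoints differ by $O(1/n)$, uniformly over $K$. For large $n$ they lie in $\mathcal O$. ∎

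### C. Writing Stable Decisions

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $W$, and let $\mu$ be the smallest positive one. Put
$$w=1+\delta\ge\|W\|_\infty,\qquad m=\min_{n\in\mathbb Z}|1-\eta n|\le1 .$$
We say that attention is *high* if
$$1/\eta\notin\mathbb Z\qquad\text{and}\qquad\frac1\epsilon\ \ge\ \frac2\mu+\frac{64Nw}{m^2}.\tag{3}$$

Every entry of $W\sigma$ has size at least $m$. Call $\sigma$ *firm* if $m_i:=\sigma_i(W\sigma)_i>0$ for all $i$, in which case $m_i\ge m$.

Set $\rho=m/w$ and $R=m/\epsilon$, and define $L$ by $1-S(L)=\rho/2$. Under (3),
$$L\le\tfrac12\ln(4/\rho)\le1/\rho,\qquad R\ge64N/\rho.\tag{4}$$
Finally, let $\mathcal O_\sigma=\{x:\sigma_iz_i>L\text{ for all }i\}$.

The next lemma is the main step. The matrix $W$ may be indefinite, so a trajectory run backward from $\mathcal O_\sigma$ may diverge. We select a suitable trajectory through a boundary value problem. We control it with an indefinite quadratic form, in the spirit of the cone conditions of [16], [17].

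**Lemma 4 (The neutral state feeds every firm assignment).** Under (3), $\mathcal O_\sigma$ is downstream for every firm $\sigma\in V$.

*Proof.* Let $T=(\ln2)/\epsilon$. Define a reference path $\xi(t)=\theta(t)\sigma$, where $\theta=0$ for $t\le0$ and $\theta=(1-e^{-\epsilon t})/\epsilon$ for $t\ge0$. Fix $\tau>0$.

*1) Choice of trajectory.* Let $V_+$ be the span of the eigenvectors of $W|_V$ with positive eigenvalue, and let $P_+$ be the orthogonal projection onto it. For the free trajectory with $x(-\tau)=v\in V_+$, the vector $P_+x(T)$ equals $e^{-\epsilon(T+\tau)}v$ plus a bounded continuous function of $v$. By Brouwer's theorem we may choose $v$ so that $P_+x(T)=P_+\xi(T)$. Then
$$Q(t)=\tfrac12(x-\xi)^TW(x-\xi)$$
satisfies $Q(-\tau)\ge0\ge Q(T)$.

*2) A bound independent of $\tau$.* Differentiation gives
$$\dot Q+2\epsilon Q=\begin{cases}z^TS(z),&t<0,\\ \sum_ip_i,&t>0,\end{cases}\qquad p_i=(\theta m_i-\sigma_iz_i)\big(1-S(\sigma_iz_i)\big).$$
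In particular $Q\ge0$ on $[-\tau,0]$.

The inequalities $1-S(s)\le2e^{-2s}$ and $2se^{-2s}\le1/2$ give $p_i\ge-\frac12e^{-2m\theta}$. On $[0,T]$ we have $dt=e^{\epsilon t}d\theta$ and $e^{\epsilon t}\le2$. Hence
$$\int_0^Te^{2\epsilon t}\,\frac N2\,e^{-2m\theta}\,dt\le\frac{2N}{m}.$$
Write $s^+=\max(s,0)$. Integrating the derivative of $e^{2\epsilon t}Q$ over $[0,T]$ now yields
$$Q(0)+\int_0^T\sum_ip_i^+\,dt\le\frac{2N}m.\tag{5}$$

*3) The trajectory meets $\mathcal O_\sigma$.* Suppose it does not do so during $[0,T]$. Then at each time some $i$ has $\sigma_iz_i\le L$, and for this index $p_i^+\ge\frac\rho2(m\theta-L)^+$. Since $dt\ge d\theta$ and $m\theta(T)=R/2$, the bounds (4) show that the integral in (5) is at least
$$\frac{\rho}{4m}\Big(\frac R2-L\Big)^2\ge\frac{\rho R^2}{64m}>\frac{2N}m.$$
This contradicts (5).

*4) The trajectory comes from near the origin.* Consider $t<0$ with $Q(t)\le2N/m$, and put $a=\sqrt{2\mu Q}$. Since $\mu W\preceq W^2$, we have $a\le\|z\|_2$. The ratio $S(s)/s$ decreases for $s>0$, and $S(s)\ge s/(1+s)$. Therefore
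$$z^TS(z)\ge\|z\|_2\,S(\|z\|_2)\ge\frac{a^2}{1+a}.$$
Also $a/\mu\le2\sqrt{N/(m\mu)}\le1/\mu+N/m$. Using $2\epsilon Q=\epsilon a^2/\mu$, we obtain
$$\dot Q\ge c\,z^TS(z),\qquad c=1-\epsilon\Big(\frac2\mu+\frac Nm\Big)>0.\tag{6}$$

In particular $\dot Q>0$ whenever $t<0$ and $Q=2N/m$. Since $Q(0)\le2N/m$, it follows that $Q\le2N/m$ on all of $[-\tau,0]$. Integrating (6), we find $t_0\in[-\tau,0]$ at which $z^TS(z)\le2N/(cm\tau)$. Thus $z(t_0)\to0$ as $\tau\to\infty$.

Finally, project $x(t_0)$ orthogonally onto the range of $W$. The projected point lies in $V$ and tends to $0$ as $\tau\to\infty$. It generates the same solution of (2), so its free trajectory meets $\mathcal O_\sigma$. ∎

**Theorem 1 (Writable equilibria).** Let Assumption 1 hold. Suppose that either

- (i) $\mu_2<\epsilon<\mu_1$, which is the attention window studied in [1], or
- (ii) attention is high in the sense of (3).

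Then a stable equilibrium is writable if and only if it lies in $V$. In particular, on a discrete graph every stable equilibrium is writable.

*Proof.* Necessity follows from the invariance of $V$, by taking $K=\{0\}$. For sufficiency, let $x^*\in V$ be stable. By Lemma 3 it is enough to find a downstream set inside its basin.

*Case (i).* The equilibrium count in this window is known for a closely related model [18]. We include a short proof.

1. Equilibria correspond bijectively to zeros of $F$, through $x=S(z)/\epsilon$. At a nonzero equilibrium put $s=S(z)$ and $\Lambda=\operatorname{diag}(z_i/S(z_i))$, with entry $1$ where $z_i=0$. Then $(\epsilon\Lambda-W)s=0$.

2. We have $\epsilon\Lambda-W\succeq\epsilon I-W$, and the latter matrix has $N-1$ positive eigenvalues. So $\epsilon\Lambda-W$ is positive semidefinite with kernel spanned by $s$. The diagonal matrix $D^{-1}-\Lambda$ is nonnegative, and positive on the support of $s$. Hence $\epsilon D^{-1}-W\succ0$, and the equilibrium is a hyperbolic sink.

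3. The map $-F$ has degree $1$ on a large ball. The origin is unstable and has index $-1$, while each sink has index $1$. The nonzero equilibria are therefore exactly $\pm x^*$.

4. At $x^*$ we have $s\in V$ and $s^T(W-\epsilon I)s=\epsilon s^T(\Lambda-I)s>0$. So $V$ contains an eigenvector $v$ for $\mu_1$. Consider Hopfield's energy [19],
$$E=\epsilon\sum_i\int_0^{S(z_i)}S^{-1}(p)\,dp-\tfrac12S(z)^TWS(z).$$
Along free trajectories, $\dot E=-\sum_iS'(z_i)\dot z_i^2$. The energy is zero at the origin and negative at $x=\pm cv$ for small $c>0$. By LaSalle's principle, both trajectories converge to nonzero equilibria. By oddness, one of them converges to $x^*$. The basin of $x^*$ is thus downstream.

*Case (ii).*

1. Let $\sigma$ be firm. On $\mathcal O_\sigma$ we have $\|S(z)-\sigma\|_\infty\le\rho/2$, so free trajectories satisfy
$$\sigma_i\dot z_i\ge-\epsilon\sigma_iz_i+m/2.$$
They therefore remain in $\mathcal O_\sigma$ and enter the closed, convex, invariant subset on which $\sigma_iz_i\ge R/4$ for all $i$. This subset contains all large multiples of $\sigma$. On it, (4) gives
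$$\|DW\|_\infty\le4we^{-R/2}\le32w/R^2<\epsilon.$$
The flow there is a contraction in the maximum norm. Hence $\mathcal O_\sigma$ contains exactly one equilibrium, which attracts all of $\mathcal O_\sigma$.

2. The Jacobian at $x^*$ is similar to $D^{1/2}WD^{1/2}-\epsilon I$. By stability this symmetric matrix is negative semidefinite. Its diagonal gives $1-S(z_i^*)^2\le\epsilon$. With $\sigma=\operatorname{sgn}z^*=\operatorname{sgn}x^*\in V$, it follows that
$$\|\epsilon z^*-W\sigma\|_\infty=\|W(S(z^*)-\sigma)\|_\infty\le w\epsilon\le m/2.$$
All entries of $W\sigma$ have size at least $m$. So $\sigma$ is firm and $\sigma_iz_i^*\ge R/2>L$.

Thus $\mathcal O_\sigma$ lies in the basin of $x^*$, and it is downstream by Lemma 4. ∎

In case (ii) the stable equilibria correspond exactly to the firm assignments. For $\eta>1$ these are the locally maximal cuts of $G$. At the other extreme, weak coupling makes every assignment self-sustaining. We express this by the condition
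$$h(\ell)>\delta\quad\text{for some }\ell>0.\tag{7}$$
It does not involve $N$. It implies $\delta<1$, so Assumption 1 holds, $W$ is invertible, and $1-\delta\le r_i\le1$.

**Lemma 5 (Latching).** Assume (7), and let $\mathcal D_\sigma=\{x:\sigma_iz_i\ge\ell\text{ for all }i\}$. A free trajectory starting in $\mathcal D_\sigma$ lies in its interior at all positive times. In finite time it enters the box
$$\mathcal B_\sigma=\{x:\ell+\delta/\epsilon\le\sigma_ix_i\le1/\epsilon\text{ for all }i\}.$$
It then stays in this box, even if the graph switches arbitrarily among graphs with degrees at most $\Delta$.

*Proof.* Where $\sigma_iz_i=\ell$, we have $\sigma_i\dot z_i\ge h(\ell)-\delta>0$. This proves the first claim.

Along the bounded trajectory, $\sigma_iS(z_i)$ is at least $S(\ell)>\epsilon\ell+\delta$ and is bounded away from $1$. So (1) brings $x$ into $\mathcal B_\sigma$.

For each admissible graph, $\mathcal B_\sigma\subset\mathcal D_\sigma$. Each of the corresponding vector fields therefore points into the box on every face. ∎

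**Corollary 2 (Writing arbitrary assignments).** Under (7), an assignment is writable if and only if it lies in $V$. In particular, all $2^N$ assignments are writable if and only if $G$ is discrete.

*Proof.* Necessity again follows from the invariance of $V$. For $\sigma\in V$, consider the free trajectory through $x=\ell W^{-1}\sigma\in V$. Whenever $|z_i|=\|z\|_\infty=a\in(0,\ell]$, concavity of $S$ gives
$$\frac{d}{dt}|z_i|\ge(1-\delta)S(a)-\epsilon a\ge\frac a\ell\big(h(\ell)-\delta\big).$$
So the trajectory tends to $0$ backward in time, and the interior of $\mathcal D_\sigma$ is downstream. Apply Lemmas 3 and 5. ∎

### D. Exact Allocation by Feedback

From initial states in $V$, agents in the same cell can never be separated. We now show that the failures of a suitable feedback are confined to a null set, however symmetric the graph is.

Let $\psi$ be a $C^2$ function that equals $0$ on $(-\infty,-\ell]$, equals $1$ on $[\ell,\infty)$, and has positive derivative in between. Define the smoothed count
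$$\Psi(z)=\sum_i\psi(z_i),$$
and call agent $i$ *undecided* if $|z_i|<\ell$.

For an integer $0\le k\le N$, the level set $\{\Psi=k\}$ has two parts. The first, $\mathcal D$, is the union of the sets $\mathcal D_\sigma$ with allocation $k$. The second, $\Sigma$, is the hypersurface on which some agent is undecided. Because $k$ is an integer, *at least two agents are undecided at each point of $\Sigma$.*

The feedback is
$$b=-B\operatorname{sgn}(\Psi(z)-k),\qquad B=\frac3{1-\delta}.\tag{8}$$
On $\Sigma$, solutions are understood in Filippov's sense, with $b\in[-B,B]$. The bias is switched off when the state reaches $\mathcal D$.

Global inhibition is the classical mechanism of $k$-winners-take-all networks with uniform all-to-all coupling [20]. For an arbitrary graph, we will show that the feedback cannot cancel the instability of two undecided agents at once. The use of volume growth to prove convergence from almost every state follows the idea of Rantzer [21].

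**Theorem 2 (Exact allocation on every graph).** Let $G$ be any graph with degrees at most $\Delta$. Suppose that either

- (a) $\delta<1$ and $\epsilon\le(1-\delta)^2/(2N)$, with $\ell$ chosen by $S(\ell)=(1+\delta)/2$, or
- (b) $\epsilon<1$ and $\delta\le(1-\epsilon)^{3/2}/12$, with $\ell$ chosen by $S(\ell)=\sqrt{1-\epsilon}/6$.

Then, for every $k$ and almost every initial state, the solution under (8) reaches $\mathcal D$ in finite time. After a further finite time it lies in a box $\mathcal B_\sigma$ with allocation exactly $k$. It remains there with zero bias, under any later rewiring with degrees at most $\Delta$.

In case (a), for each bounded set $K$, the initial states in $K$ that have not reached $\mathcal D$ by time $t$ have volume at most $Ce^{-(1-\delta)t/4}$. The constant $C$ depends on $K$ and on the system.

*Proof.*

*1) Condition (7) holds.* In case (a), $\ell\le\frac12\ln\frac4{1-\delta}\le\frac1{1-\delta}$. Hence $\epsilon\ell\le(1-\delta)/4$ and $h(\ell)>\delta$.

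In case (b), put $q=\sqrt{1-\epsilon}$. In terms of $p=S(s)$ we have $dh/dp=(q^2-p^2)/(1-p^2)$. So for $0\le p\le q$ the function $h$ increases, and
$$q^2p-p^3/3\le h(s)\le q^2p.\tag{9}$$
Taking $p=q/6$ gives $h(\ell)>q^3/12\ge\delta$.

By Lemma 5, it remains to study arrival in $\mathcal D$. We work in the coordinates $z$.

*2) Reduction to motion on $\Sigma$.* While $b=-B$, we have $\dot z_i\le-\epsilon z_i-1$. Since $\ell<1/\epsilon$, the inequality $\Psi>k$ cannot persist. The same holds for $\Psi<k$. Thus the level set is reached in a time that is bounded on bounded sets. All solutions satisfy
$$\|z(t)\|_\infty\le\max\big(\|z(0)\|_\infty,(2+B)/\epsilon\big).$$

Write $n=\nabla\Psi\ge0$. If no agent is undecided, then $\dot\Psi=0$. Otherwise $n^Tr>0$ and $\dot\Psi=(n^Tr)(b-b_{\rm eq})$, where
$$b_{\rm eq}=-\frac{n^TF}{n^Tr},\qquad|b_{\rm eq}|\le\frac{\max_{|s|\le\ell}|h(s)|+\delta}{1-\delta}<B.\tag{10}$$
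So $|\Psi-k|$ never increases. On $\Sigma$, the solution follows the $C^1$ field $F+b_{\rm eq}r$ until it reaches $\mathcal D$.

Let $Z\subset\Sigma$ be the set of points that stay in $\Sigma$ forever. Every failing initial state lies on a trajectory of $F\pm Br$ through $Z$. It therefore suffices to prove that $Z$ has zero surface measure.

*3) Case (a).* The function $\Psi$ is nondecreasing along lines parallel to $r$, with positive derivative on $\Sigma$. Projection along $r$ therefore maps $\Sigma$ diffeomorphically onto an open subset of $r^\perp$. Let $\nu$ be Lebesgue measure in these coordinates.

The projection onto the tangent space of $\Sigma$ along $r$ is $I-rn^T/(n^Tr)$. So the motion on $\Sigma$ has divergence, with respect to $\nu$, equal to
$$\operatorname{tr}\Big[(WD-\epsilon I)\Big(I-\frac{rn^T}{n^Tr}\Big)\Big]=\sum_iS'(z_i)-\frac{n^TWDr}{n^Tr}-(N-1)\epsilon.$$
Put $\omega_i=n_ir_i/(n^Tr)$. These weights sum to one and are supported on the undecided agents, of which there are at least two. The off-diagonal entries of $W$ are nonpositive. The divergence is therefore at least
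$$\sum_i(1-\omega_i)S'(z_i)-(N-1)\epsilon\ \ge\ S'(\ell)-(N-1)\epsilon\ \ge\ \frac{1-\delta}4,$$
where we used $S'(\ell)=(1-\delta)(3+\delta)/4$.

Trajectories from a bounded set remain in a bounded set. By Liouville's formula, the points of a bounded part of $\Sigma$ that stay in $\Sigma$ for time $t$ have $\nu$-measure $O(e^{-(1-\delta)t/4})$. Hence $Z$ is null.

By (10), the flux of $F\pm Br$ through $\Sigma$ is at most $2B\|r\|_2\,d\nu$. The time needed to reach the level set from $K$ is bounded, and so is $\operatorname{div}F$. The same exponential bound thus holds for the volume of initial states in $K$.

*4) Case (b): separating the agents.* Define $\ell_1$ and $\ell_2$ by $S(\ell_1)=q/2$ and $S(\ell_2)=q$. By (9) and (10), $|b_{\rm eq}|\le3q^3/11$. Hence, on $\Sigma$,
$$|\dot z_i-h(z_i)|\le\Big(\frac3{11}+\frac1{12}\Big)q^3<\frac{11}{24}q^3\le h(\ell_1).$$
An agent that reaches $|z_i|=\ell_1$ therefore passes $\ell_2$ and never returns.

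For a set $J$ of agents and signs $\sigma_j$ with $j\notin J$, let $Z_{J,\sigma}\subset Z$ consist of the points whose forward trajectories always satisfy
$$|z_i|\le\ell_1\ \ (i\in J),\qquad\sigma_jz_j\ge\ell_2\ \ (j\notin J).$$
Each point of $Z$ reaches one of these finitely many sets at an integer time. The flow maps on $\Sigma$ are local diffeomorphisms. So it suffices to show that each $Z_{J,\sigma}$ is null.

*5) Case (b): an expanding cone.* Take two trajectories $z,\tilde z$ in $Z_{J,\sigma}$, with biases $b,\tilde b$. Put $v_i=(z_i-\tilde z_i)/r_i$ and
$$X=\max_{i\in J}v_i-\min_{i\in J}v_i,\qquad Y=\max_iv_i-\min_iv_i.$$
All undecided agents belong to $J$, and $\Psi(z)=\Psi(\tilde z)$. Hence $\min_Jv_i\le0\le\max_Jv_i$.

Let $s_i\in[0,1]$ be the mean of $S'$ between $z_i$ and $\tilde z_i$. Then
$$\dot v_i=(s_i-\epsilon)v_i-\frac\eta{r_i}\sum_jA_{ij}s_jr_jv_j+(b-\tilde b).$$
On $J$ we have $\frac34q^2\le s_i-\epsilon\le q^2$. Off $J$ we have $s_i-\epsilon\le0$. The weights $\eta A_{ij}s_jr_j/r_i$ are nonnegative, and their sum over $j$ is at most $\delta/(1-\delta)\le q^2/11$. The bias term cancels in differences. So, for almost every $t$,
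$$\dot X\ge\tfrac34q^2X-\tfrac1{11}q^2Y,\qquad\dot Y\le q^2X+\tfrac1{11}q^2Y.$$
It follows that
$$\frac d{dt}\big(X-\tfrac13Y\big)\ge\tfrac5{12}q^2X-\tfrac4{33}q^2Y\ge\tfrac5{12}q^2\big(X-\tfrac13Y\big).$$
The trajectories are bounded, so every chord of $Z_{J,\sigma}$ must satisfy $X\le Y/3$.

Suppose $Z_{J,\sigma}$ had positive surface measure. At a Lebesgue density point, every tangent vector of $\Sigma$ is a limit of rescaled chords, and so satisfies $X\le Y/3$. Now take two undecided agents $i,j$ at that point. The vector with entries $n_j$ at $i$, $-n_i$ at $j$, and zero elsewhere is tangent to $\Sigma$ and has $X=Y>0$. This contradiction completes the proof. ∎

## V. EXAMPLES AND APPLICATION

### A. A Network with Uncontrollable Linearization

Take the cycle $1,2,3,4,5$ and add the edges $\{1,6\}$, $\{2,7\}$ and $\{7,8\}$. The vector $(1,0,-1,-1,0,1,0,0)^T$ is an eigenvector of $A$ orthogonal to $\mathbf 1$. So the linearization at the origin is uncontrollable for all parameters.

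The graph is nevertheless discrete. Its two leaves have neighbors of different degrees, and refinement then separates every vertex.

Use the values $d=0.5$, $\alpha=0.3$, $\gamma=-0.03$ from [1], with $u=4$. Then $h(1)>0.34>\delta=0.3$. By Corollary 2, all 256 assignments are writable.

### B. Necessity of Self-Reinforcement

Theorem 2 covers every $\delta<1$ when $\epsilon$ is small enough, and every $\epsilon<1$ when $\delta$ is small enough. Neither limit can be improved in a statement about all graphs.

Suppose $\epsilon\ge1$, and let $i,j$ be leaves of a star. The difference $e=x_i-x_j=z_i-z_j$ satisfies
$$\tfrac d{dt}|e|\le-|e|+2S(|e|/2)$$
under every input, so $e\to0$. No allocation $2\le k\le N-2$ can then be held with opinions bounded away from zero.

Suppose $\delta\ge1$, and let $G$ be $\Delta$-regular. An equilibrium with all $x_i<0$ would have all $z_i<0$. This contradicts $\mathbf 1^Tz=(1-\delta)\mathbf 1^Tx\ge0$. So no equilibrium realizes $k=0$.

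### C. Application to the Division of Labor Game

**Corollary 3.** Assume the hypotheses of Theorem 2. Run (8) in rounds, allowing a new graph with degrees at most $\Delta$ in each round. Suppose each round starts from a random state that has a density, given the graph and the target. Suppose also that each round lasts until the allocation settles, and that its average reward is observed exactly. Then, almost surely, four rounds suffice to reach a reward-maximizing allocation. If $\pi_{12}>\max(\pi_{11},\pi_{22})$, the resulting fraction is within $1/(2N)$ of the mixed Nash equilibrium.

*Proof.* Each round succeeds almost surely by Theorem 2. The reward is quadratic in $k/N$, so the targets $k=0,1,N$ determine it. The fourth round uses a maximizing $k$. Under the payoff condition the quadratic is strictly concave, with its vertex at the mixed equilibrium
$$y_1^*=\frac{\pi_{12}-\pi_{22}}{2\pi_{12}-\pi_{11}-\pi_{22}}.$$
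The best grid point is a nearest one. ∎

## VI. CONCLUSION

In the regimes of Theorem 1, equitable partitions are the only obstacle to selecting a stable decision of NOD with one open-loop signal. In the regimes of Theorem 2, relay feedback achieves every allocation on every graph from almost every initial state.

Several questions remain open. Theorem 1 does not cover attention levels between its two regimes. Codewords depend on the graph, and we give no bounds on their amplitude or length. Theorem 2 requires $u\alpha>d$ and a graph that is fixed until the allocation settles. It also treats $\Psi$ as instantly available. The average $\Psi/N$ can be estimated by a consensus protocol like that of [1], but the effect of finite consensus speed has not been analyzed here.
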